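# Large-N renormalization group for bounded matrix tuples: the effective action near the gaussian fixed point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the renormalization group that integrates out rows and columns, for $n$ hermitian $M\times M$ matrices rotated by a common Haar unitary. The matrices need not commute. They are only assumed traceless, orthonormal and of norm at most $K$. When $N/M$ is below a constant depending on $n$ and $K$, we expand the logarithm of the joint density of the $N\times N$ corners in multi-trace operators, almost everywhere on an operator-norm ball of small fixed radius. The terms and remainders obey geometric bounds up to order $N^{2/3}$, uniformly in $M$ and $N$, and the series converges at each order in $1/N^2$. The term of degree $k$ scales as $(M/N)^{1-k/2}$. It follows that every unitary invariant multi-matrix model with bounded action on a norm ball flows to the gaussian fixed point, once its mean and covariance are normalized and an event of probability at most $e^{-M^2}$ is discarded. The exponents also give sharp thresholds $N\sim M^{1-2/k}$ for gaussian behavior in total variation.

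## 1 Introduction

The renormalization group offers an explanation of why many properties of large random matrices do not depend on the ensemble. In the version of Brézin and Zinn-Justin [1], one integrates out rows and columns and follows the action of the remaining corner. Brézin and Zee [2] proposed that universality reflects an attractive gaussian fixed point. Higuchi, Itoi, Nishigaki and Sakai [3, 4] developed the method into an equation for the planar free energy. For one matrix, they linearized it at the gaussian point and found the exponent $1-k/2$ for the coupling of degree $k$ [4].

A linearization does not tell whether a strongly coupled or multiple-arc model ever approaches that point. Nor does it show that the exact integration, which generates infinitely many multi-trace interactions, leaves an action that can be expanded at all (compare [5]).

Several parts of this picture are rigorous. At $N=\infty$ the corner is a free compression, which rescales the free cumulants [6, 7], and for one matrix the level density converges uniformly to the semicircle [8]. At finite $N$ the corner of one matrix has a determinantal density [9], and Meckes and Meckes [10] proved a gaussian approximation in Wasserstein distance for $N\ll M^{1/4}$. For Wishart matrices, whose density is explicit, the gaussian threshold in total variation is $N\sim M^{1/3}$ [11], and Chételat and Wells [12] found corrections for $N\ll M^{1-\delta}$. Expansions for several matrices are known when a weakly coupled or convex action is given in advance [13, 14, 15]. To my knowledge, no earlier result determines the density of proportional-size corners of general noncommuting matrices.

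In this paper we determine that density for bounded, centered and orthonormalized tuples, when $N/M$ is below a small constant. The result is pointwise on a small operator-norm ball, so it covers configurations far from the typical ones. It can be viewed as a local limit theorem with a Cramér series [16], in a space whose dimension is proportional to $M^2$.

We first derive Schwinger–Dyson equations for the measure conditioned on the corner. As in the Malliavin calculus, they use the inverse of a Gram matrix. Next we show that this matrix is well conditioned with overwhelming probability, even when the prescribed corner is atypical. We then solve the equations by a contraction, whose norm plays the role of the Catalan bounds of [13]. Finally we prove the global stability of the gaussian point for bounded models, and identify the exponents of [4] with thresholds in total variation.

## 2 Renormalization group transformation

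We write $\mathrm{Tr}$ for the trace and $\mathrm{tr}$ for the normalized trace. For a tuple, $\|X\|=\max_i\|X_i\|$ in operator norm. Lebesgue measure refers to the inner product $\mathrm{Tr}$. A tuple $A=(A_1,\dots,A_n)$ of hermitian $M\times M$ matrices is called *standard* if
$$\mathrm{tr}\,A_i=0,\qquad \mathrm{tr}\,A_iA_j=\delta_{ij},\qquad \|A\|\le K .$$
Unless stated otherwise, positive constants $C,c$ depend only on $n$ and $K\ge1$, and may change from line to line. For a polynomial $q$ in noncommuting variables $x_1,\dots,x_n$ we put $\tau(q)=\mathrm{tr}\,q(A)$. We also put $x_0=1$ and $A_0=1$.

An ensemble invariant under simultaneous conjugation is a mixture of uniform measures on orbits, so we begin with one orbit. Integrating out $M-N$ rows and columns leaves
$$X_i=Z^*A_iZ ,$$
where $Z$ is Haar distributed on the $M\times N$ matrices with $Z^*Z=1$. Set
$$\alpha=N/M,\qquad \theta=1/N^2 .$$

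A *trace polynomial* is a linear combination of monomials $\alpha^a\,\mathrm{tr}\,w_1(X)\cdots\mathrm{tr}\,w_s(X)$, where the $w_i$ are words. The *degree* of this monomial is $2a+\sum|w_i|$. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

**Theorem 1.** *There are constants $C,h_0>0$ and real-valued trace polynomials $S_2,S_3,\dots$ such that the following holds for every standard tuple.*

*(i) $S_k$ is homogeneous of degree $k$. Its coefficients are polynomials in $\theta$ and in the moments $\tau(w)$, $|w|\le k$. Its mass is at most $C^k$ for all complex $\theta$ with $|\theta|k^3\le27$. The first terms are*
$$S_2=\tfrac12\sum_i\mathrm{tr}X_i^2,\qquad S_3=-\tfrac13\sum_{i,j,l}\tau(x_ix_jx_l)\,\mathrm{tr}(X_lX_jX_i)+\alpha\sum_{i,j}\tau(x_i^2x_j)\,\mathrm{tr}X_j .$$

*(ii) Let $\sqrt\alpha\le h\le h_0$. Then $X$ has a density $p$. There is $p_0>0$, depending only on $A$ and $N$, such that for $2\le m\le3N^{2/3}$ and almost every $X$ with $\|X\|\le h$,*
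$$\Big|\log\frac{p(X)}{p_0}+MN\sum_{k=2}^mS_k(X)\Big|\le MN\,(Ch)^{m+1}.\tag{1}$$

To read off the exponents, put $Y=X/\sqrt\alpha$ and let $s_k$ be $S_k$ with $\alpha$ set to $1$. The action in (1) becomes
$$N^2\Big[\tfrac12\sum_i\mathrm{tr}\,Y_i^2+\sum_{k=3}^m\Big(\frac MN\Big)^{1-k/2}s_k(Y)\Big].\tag{2}$$

The theorem also contains a topological expansion. Write $S_k=\sum_g\theta^gS_{k,g}$. By Cauchy's inequality $S_{k,g}$ has mass at most $C^k(k^3/27)^g$. We may assume $Ch_0\le\frac12$, and then every series $F_g=\sum_kS_{k,g}$ converges on the same domain $\sqrt\alpha,\|X\|\le h_0$. Take $m=\lfloor2N^{2/3}\rfloor$, so that $\theta k^3/27<\frac12$ for $k\le m$. Summing the Taylor remainders in $\theta$ gives, for every $G$,
$$\log\frac{p(X)}{p_0}=-MN\Big[\sum_{g=0}^GN^{-2g}F_g(X)+O_G(N^{-2G-2})\Big].$$

Some restriction on $N/M$ is necessary: if $nN^2>2MN$, a count of dimensions shows that $X$ has no density.

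The proof occupies sections 3–5. There we assume $\sqrt\alpha\le h\le h_0$ with $h_0$ small. In particular $N\le Mh^2$, and $M\ge h_0^{-2}$ is large.

## 3 Schwinger–Dyson equations at fixed corner

Write $[q]=Z^*q(A)Z$. Let $\mathcal G=([x_ix_j])_{0\le i,j\le n}$ be the Gram matrix of the columns of $A_0Z,\dots,A_nZ$. Where $\mathcal G$ is invertible, let $g_{ij}$ be the $N\times N$ blocks of its inverse. The projection onto the span of these columns and its complement are
$$\Pi=\sum_{i,j=0}^nA_iZg_{ij}Z^*A_j,\qquad Q=1-\Pi .$$
With all sums running from $0$ to $n$, define
$$\begin{aligned}
\sigma(q)&=\tfrac1N\mathrm{Tr}\,\Pi q(A)=\sum_{i,j}\mathrm{tr}\big(g_{ij}[x_jqx_i]\big),\\
\Gamma(a,b)&=Z^*a(A)\,Q\,b(A)Z=[ab]-\sum_{i,j}[ax_i]g_{ij}[x_jb],\\
\Xi_j&=-g_{0j}+\alpha\sum_i\sigma(x_i)g_{ij},\\
\Lambda(b)&=\alpha\sigma(b)-\sum_j\Xi_j[x_jb].
\end{aligned}\tag{3}$$

Let $E$ be a constant $N\times N$ matrix, let $j\ge1$, and let $\tau(b)=0$. Consider the two fields
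$$u=\sum_iA_iZg_{ij}E,\qquad v=Q\,b(A)ZE .$$
They act as holomorphic derivations. For example, $v$ acts as $\sum v_{st}\,\partial/\partial Z_{st}$, with $Z^*$ held fixed. Since $Z^*A_lQ=0$, we have
$$u[x_l]=\delta_{lj}E,\qquad v[x_l]=0\quad(0\le l\le n),\qquad v[a]=\Gamma(a,b)E .\tag{4}$$
Thus $u$ translates the corner and $v$ preserves it.

**Lemma 2.** *If $F$ is smooth, with compact support in the set where $\mathcal G$ is invertible, then*
$$\mathbb E[uF]=M\,\mathbb E[F\,\mathrm{Tr}(\Xi_jE)],\qquad \mathbb E[vF]=M\,\mathbb E[F\,\mathrm{Tr}(\Lambda(b)E)].$$

*Proof.* Work first in the flat space of all $M\times N$ matrices. A holomorphic variation $\delta Z$ gives
$$\delta\sum_iA_iZg_{ij}=\sum_iQA_i\,\delta Z\,g_{ij},\qquad \delta\Pi=\sum_{i,j}QA_i\,\delta Z\,g_{ij}Z^*A_j .$$
The linear map $\delta Z\mapsto B\,\delta Z\,B'$ has trace $\mathrm{Tr}B\,\mathrm{Tr}B'$, and $\mathrm{Tr}\,Qq(A)=M(\tau(q)-\alpha\sigma(q))$. Hence
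$$\begin{aligned}
\mathrm{div}\,u&=\sum_i\mathrm{Tr}(QA_i)\,\mathrm{Tr}(g_{ij}E)=-M\,\mathrm{Tr}(\Xi_jE),\\
\mathrm{div}\,v&=\mathrm{Tr}(Qb(A))\,\mathrm{Tr}E-\sum_{i,j}\mathrm{Tr}(QA_i)\,\mathrm{Tr}(g_{ij}[x_jb]E)=-M\,\mathrm{Tr}(\Lambda(b)E).
\end{aligned}$$
By (4) both fields annihilate $Z^*Z$. Integration by parts therefore holds against every measure $\varphi(Z^*Z)\,dZ$. Letting $\varphi$ concentrate at the identity gives Haar measure. ∎

As a check, take $n=1$ and $A^2=1$, which describes two infinitely deep wells. Then (3) gives $\Xi_1=(1-2\alpha)X/(1-X^2)$. This reproduces the Jacobi density $\det(1-X^2)^{M/2-N}$.

## 4 Large fields

Call an isometry $Z$, with any number of columns, *$\delta$-good* if $\|\mathcal G-1\|\le\delta$. This property passes to the restriction of $Z$ to any subspace.

Lévy's inequality [17] states that a $1$-Lipschitz function on the unit sphere of $\mathbb C^M$ deviates from its mean by more than $t$ with probability at most $Ce^{-cMt^2}$. Applying it on a $\frac14$-net of at most $9^{2N}$ unit vectors in $\mathbb C^N$ gives, for $\|b\|\le1$,
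$$\mathbb P(\|Z^*bZ-\mathrm{tr}\,b\|>t)\le e^{-cMt^2}\qquad(t\ge C\sqrt\alpha).\tag{5}$$
In particular the real-analytic function $\det\mathcal G$ is not identically zero, so it is nonzero almost surely. By (4), the map $Z\mapsto X$ is a submersion wherever $\det\mathcal G\ne0$. Hence the density $p$ exists.

We need (5) conditionally on $X$. It cannot be obtained by simple division, because the corners in Theorem 1 may be suppressed by a factor $e^{-cMN}$.

**Proposition 3.** *Let $b$ be an $M\times M$ matrix with $\|b\|\le1$. For almost every $X$ with $\|X\|\le h$, we have $p(X)>0$ and*
$$\mathbb P\big(\|Z^*bZ-\mathrm{tr}\,b\|>t\ \big|\ X\big)\le Ce^{-cMt^2}\qquad(t\ge Ch).$$

The idea is to isolate the directions in which $Z$ is bad, and to compare densities only in those directions.

Fix $1\le k\le N$ and write $Z=(Z',Z'')$, where $Z''$ consists of the last $k$ columns $z_1,\dots,z_k$. Let $X'=(Z'^*A_iZ')_i$, and let $X''$ denote the remaining entries of $X$. Their real dimension is
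$$D=n(2Nk-k^2)\in[nNk,\,2nNk].$$
Let $p'$ be the density of the law of $X'$ restricted to the event that $Z'$ is $\frac18$-good. For $k=N$ put $p'=1$. We shall use that a Euclidean ball of radius $\rho$ in dimension $d$ has volume at most $(C\rho^2/d)^{d/2}$.

**Lemma 4.** *For almost every $X$ with $\|X\|\le h$,*
$$p(X)\ge M^{D/2}e^{-CMh^2k}\,p'(X').$$

*Proof.* Given $Z'$, the isometry $Z''$ is Haar distributed in the orthogonal complement of the range of $Z'$. Apply the argument for (5) to the finitely many matrices $b=A_iA_j$. With conditional probability at least $\frac12$, all the blocks $Z'^*bZ''$ and $Z''^*bZ''-\mathrm{tr}\,b$ have norm at most $C\sqrt\alpha$. If $Z'$ is $\frac18$-good and $\|X'\|\le h$, it follows that $Z$ is $\frac14$-good and $\|X\|\le C_0h$.

Let $\tilde p$ be the density of $X$ restricted to the event that $Z$ is $\frac14$-good. We have shown that
$$\int_{\|(X',\tilde X'')\|\le C_0h}\tilde p(X',\tilde X'')\,d\tilde X''\ge\tfrac12p'(X').\tag{6}$$
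The domain of integration lies in a Euclidean ball of radius $Ch\sqrt k$. Its volume is therefore at most
$$(Ch^2/N)^{D/2}=M^{-D/2}(CMh^2/N)^{D/2}\le M^{-D/2}e^{CMh^2k}.$$

Now let $E=(E_1,\dots,E_n)$ be a hermitian tuple supported on the last $k$ rows and columns, with $\|E\|\le(C_0+1)h$. Consider the real flow
$$\dot Z=\tfrac12\sum_{i\ge0,\,j\ge1}A_iZg_{ij}E_j .$$
By (4) it preserves $Z^*Z=1$, and $\dot X=E$. While $Z$ is $\frac12$-good we have $\|\dot{\mathcal G}\|\le Ch$. A $\frac14$-good initial point therefore remains $\frac12$-good up to time one.

By Lemma 2, the divergence of this flow with respect to Haar measure is $-M\,\mathrm{Re}\sum_j\mathrm{Tr}(\Xi_jE_j)$. The first block row of $\mathcal G\mathcal G^{-1}=1$ gives $g_{0j}=-\sum_{i\ge1}X_ig_{ij}$ for $j\ge1$. So $\|\Xi_j\|\le Ch$ along trajectories that start with $\|X\|\le C_0h$. Since $E_j$ has rank at most $2k$, the divergence is bounded in absolute value by $CMh^2k$. Consequently
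$$p(\tilde X+E)\ge e^{-CMh^2k}\,\tilde p(\tilde X)$$
for almost every $\tilde X$ with $\|\tilde X\|\le C_0h$.

By Fubini's theorem, for almost every $X$ we may take $E=X-\tilde X$ and integrate over $\tilde X''$. The claim follows from (6) and the volume bound. ∎

**Lemma 5.** *Let $b_1,\dots,b_k$ be traceless hermitian matrices of norm at most $1$, and let $0\le t\le1$. Suppose that $Z'$ is $\frac18$-good. Restrict the conditional law of $X''$ given $Z'$ to the event $\sum_az_a^*b_az_a\ge kt$. Where $\|X\|\le h$, this restricted law has density at most*
$$M^{D/2}\exp(CMh^2k-cMt^2k).$$

*Proof. Step 1: passage to gaussian columns.* Let $V$ have $k$ independent centered complex gaussian columns $v_a$ of covariance $(1-Z'Z'^*)/M$. Put $J=V^*V$. We may take $Z''=VJ^{-1/2}$, and this is independent of $J$.

With probability at least $\frac12$ we have $\|J-1\|\le C\sqrt\alpha$. This set of $J$ has volume at most $(C\alpha/k)^{k^2/2}\le M^{-k^2/2}e^{CNk}$. On it, the map from $(X'',J)$ to
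$$(Z'^*A_iV)_{1\le i\le n},\qquad (V^*A_iV)_{0\le i\le n}\tag{7}$$
has Jacobian at most $e^{CNk}$. Moreover $\|X\|\le h$ implies $\|Z'^*A_iV\|\le2h$, and the event in the lemma implies
$$\sum_av_a^*b_av_a\ge kt',\qquad t'=t-C\sqrt\alpha .\tag{8}$$
It therefore suffices to bound the density of (7), restricted to (8), by $M^{(D+k^2)/2}\exp(CMh^2k-cMt^2k)$ where $\|Z'^*A_iV\|\le2h$.

*Step 2: the linear variables.* Let $\Pi',Q'$ be the projections of section 3 for $Z'$. The matrices $V_1=\Pi'V$ and $V_2=Q'V$ are independent.

The first group of variables in (7) is gaussian. The covariance of each column is $1/M$ times a Schur complement of $\mathcal G(Z')$, hence at least $7/(8M)$. Its density is thus at most $(CM)^{n(N-k)k}$. These variables determine $V_1$, and $\|V_1\|\le Ch$ in the region considered. From now on we fix $V_1$.

*Step 3: an exponential tilt.* Let $s=\max(t',0)/2\le\frac12$. Bound the indicator of (8) by $\exp\big(sM(\sum_av_a^*b_av_a-kt')\big)$. A gaussian integral gives
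$$\log\mathbb E\,e^{sMv_a^*b_av_a}\le s\,|\mathrm{Tr}\,Q'b_a|+Ms^2+CM\|V_1\|^2\le Ms^2+CMh^2,$$
because $|\mathrm{Tr}\,Q'b_a|\le(n+1)N$. The exponential weight therefore has expectation at most $\exp(CMh^2k-cMt^2k)$.

After normalization, the tilted law of $V_2$ is complex gaussian, with some mean and with covariance at least $1/(2M)$. It remains to show that under such a law, $(V^*A_iV)_{0\le i\le n}$ has density at most $(CM)^{(n+1)k^2/2}$.

*Step 4: the quadratic variables.* Let $T_0,\dots,T_n$ be hermitian $k\times k$ Fourier variables. For a standard complex gaussian $\zeta$ and real $\lambda$,
$$\big|\mathbb E\,e^{i(\lambda|\zeta|^2+\mathrm{Re}\,\bar y\zeta)}\big|\le(1+\lambda^2)^{-1/2}\qquad(y\in\mathbb C).$$
By diagonalization, the characteristic function is thus bounded by $\prod_\lambda(1+\lambda^2/4M^2)^{-1/2}$. Here $\lambda$ runs over the eigenvalues of the hermitian form
$$V_2\mapsto\sum_{i=0}^n\mathrm{Tr}(T_iV_2^*A_iV_2),\qquad V_2=Q'V_2 .\tag{9}$$

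Fix $j$, and let $\nu_1\ge\dots\ge\nu_k$ be the singular values of $T_j$. Choose unit vectors $e_1,e_2,\dots\in\mathbb C^k$ successively. The vector $e_a$ maximizes $|e^*T_je|$ among unit vectors orthogonal to all $e_{a'}$ and $T_ie_{a'}$ with $a'<a$. These are at most $(n+2)(a-1)$ constraints, so
$$|e_a^*T_je_a|\ge\nu_{2(n+2)(a-1)+1}$$
as long as the index is at most $k$.

On matrices $V_2=\sum_ay_ae_a^*$, the form (9) is block diagonal. Its blocks are $Q'(\sum_it_iA_i)Q'$ with $t_i=e_a^*T_ie_a$. The matrix $\sum_it_iA_i$ has normalized second moment $|t|^2$ and norm at most $K\sqrt{n+1}\,|t|$. Hence at least $cM$ of its singular values are at least $|t|/2$. Compression by $Q'$ is a perturbation of rank at most $2(n+1)N$, so the same holds for the block, with a smaller $c$.

Restricting a form to a subspace can only decrease its singular values. Summing over the blocks, we find that the characteristic function is at most $\det(1+cT_j^2/M^2)^{-cM}$. Taking the geometric mean over $j$, it is at most
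$$\prod_{j=0}^n\det(1+cT_j^2/M^2)^{-cM}.$$

Finally, for $q>k$,
$$\int\det(1+T^2)^{-q}\,dT\le\int e^{-(q-k)\mathrm{Tr}\,T^2}dT=\Big(\frac{\pi}{q-k}\Big)^{k^2/2}.$$
To see this, pass to eigenvalues and substitute $\lambda=\tan x$. Then use $|\tan x-\tan y|\le|x-y|/(\cos x\cos y)$ and $\cos^2x\le e^{-x^2}$. Since $cM\ge2k$, Fourier inversion gives the bound required in Step 3. ∎

*Proof of Proposition 3.* Lemma 4 with $k=N$ gives a positive lower bound for $p$. Dividing the estimate of Lemma 5 by that of Lemma 4 gives
$$\mathbb P\Big(Z'\text{ is }\tfrac18\text{-good},\ \sum_az_a^*b_az_a\ge kt\ \Big|\ X\Big)\le\exp(CMh^2k-cMt^2k).\tag{10}$$
The ball $\|X\|\le h$ is unitarily invariant, so (10) holds in every fixed orthonormal basis of $\mathbb C^N$.

Let $\mathcal B$ be the finite set of real and imaginary parts of $\pm(A_iA_j-\delta_{ij})/(2K^2)$, $0\le i,j\le n$. Choose $\delta=\delta(n,K)$ so that any isometry with $\|Z^*bZ\|\le2\delta$ for all $b\in\mathcal B$ is $\frac18$-good.

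Suppose that $Z$ is not $\frac18$-good. Choose a maximal orthonormal family $e_1,\dots,e_k$ such that $e_a^*Z^*b_aZe_a>\delta$ for some $b_a\in\mathcal B$. Then $k\ge1$. By maximality, the compression of every $Z^*bZ$, $b\in\mathcal B$, to the orthogonal complement has norm at most $\delta$.

Orthonormal $k$-frames have a $\delta/4$-net in operator norm with at most $(12/\delta)^{2Nk}$ elements. For the nearest frame in this net, the event in (10) occurs with $t=\delta/2$. For small $h_0$ we obtain
$$\mathbb P(Z\text{ is not }\tfrac18\text{-good}\mid X)\le\sum_{k\ge1}|\mathcal B|^k(12/\delta)^{2Nk}e^{CMh^2k-cM\delta^2k}\le e^{-cM}.\tag{11}$$

For the proposition we may assume that $b$ is hermitian and traceless, and that $t\le1$. If $Z$ is $\frac18$-good and $\|Z^*bZ\|>t$, then some vector of a $\frac14$-net realizes the event in (10) with $k=1$, $b_1=\pm b$ and threshold $t/2$. A union bound and (11) finish the proof. ∎

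## 5 Effective action

We now compute conditional expectations given $X$ by eliminating all other variables.

### Auxiliary letters

For $q=\sum q_ww$ put $|q|_K=\sum|q_w|K^{|w|}$. Let $L=1+(n+1)K^2$. For each word with $|w|\ge2$, define
$$b_w=\frac{w-\sum_{i=0}^n\tau(wx_i)x_i}{LK^{|w|}},\qquad W_w=[b_w].$$
Then $|b_w|_K\le1$, and $\tau(b_wx_i)=0$ for $0\le i\le n$. Every $[q]$ can be written as
$$[q]=\tau(q)+\sum_{i\ge1}\tau(qx_i)X_i+\sum_{|w|\ge2}q_wLK^{|w|}W_w ,\tag{12}$$
with mass at most $C|q|_K$.

Fix a hermitian tuple $H$ with $\|H\|\le h$. We work with formal trace polynomials in the *letters* $X_i,H_i,W_w$, each of degree one.

Insert (12) and the series $\mathcal G^{-1}=\sum_l(1-\mathcal G)^l$ into (3). This expands $\Xi_j$, $\Lambda(b_w)$ and $\Gamma(b_{w'},b_w)$ as formal series. In each series, the terms with $l$ letters have mass at most $C_1^{l+1}$, uniformly in $w,w'$. Since $\tau(x_jb_w)=0$, every term of $\Lambda(b_w)-W_w$ contains a factor $\alpha$ or at least two letters.

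### The recursion

In each monomial $f$ containing a letter $W$, select one such letter by a fixed rule. Write $f=\mathrm{tr}(W_wU)f'$ and define
$$\begin{aligned}
\mathcal Rf={}&\mathrm{tr}\big((W_w-\Lambda(b_w))U\big)f'
+\alpha\sum_{U=U_1W_{w'}U_2}\mathrm{tr}\big(U_1\Gamma(b_{w'},b_w)\big)\,\mathrm{tr}(U_2)\,f'\\
&+\alpha\theta\sum_{f'=\mathrm{tr}(W_{w'}U')f''}\mathrm{tr}\big(\Gamma(b_{w'},b_w)UU'\big)f'' .
\end{aligned}\tag{13}$$
The sums run over the other occurrences of letters $W$ in $f$. Each term either has higher degree than $f$, or has the same degree and a higher power of $\alpha$. Let $\mathcal R_mf$ be the part of degree at most $m$.

For small $r>0$ put $\omega(\ell)=r^\ell/(1+\ell)^2$. Let $|\!|\!|\cdot|\!|\!|$ be the weighted $\ell^1$ norm with
$$|\!|\!|\alpha^a\,\mathrm{tr}\,U_1\cdots\mathrm{tr}\,U_s|\!|\!|=r^{3a}\prod_i\omega(|U_i|).$$
A monomial of degree $d$ has norm at least $(r^2/4)^d$.

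**Lemma 6.** *There is $r=r(n,K)$ with the following property. If $|\theta|m^3\le27$, and $f$ is a monomial of degree at most $m$ containing a letter $W$, then $|\!|\!|\mathcal R_mf|\!|\!|\le\frac12|\!|\!|f|\!|\!|$.*

*Proof.* We use the elementary inequalities
$$\omega(\ell+l)\le r^l\omega(\ell),\qquad\omega(\ell-1)\le\frac4r\,\omega(\ell),\qquad\omega(\ell-2)\le\frac9{r^2}\,\omega(\ell),$$
$$\sum_{i+j=\ell}\omega(i)\omega(j)\le7\omega(\ell),\qquad\omega(\ell+\ell')\le(1+\ell)^2\omega(\ell)\omega(\ell').$$
Assume $C_1r\le\frac12$. Divided by $|\!|\!|f|\!|\!|$, the norms of the three parts of (13) are at most
$$\frac4r\Big(\sum_{l\ge2}C_1^{l+1}r^l+r^3\sum_{l\ge0}C_1^{l+1}r^l\Big),\qquad 63\,r\sum_{l\ge0}C_1^{l+1}r^l,\qquad 9|\theta|m^3\,r\sum_{l\ge0}C_1^{l+1}r^l .$$
In the last bound there are at most $m$ occurrences, and each costs a factor $(1+\ell)^2\le m^2$. All three bounds are $O(r)$. ∎

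Fix this $r$. Choose a smooth cutoff $0\le\chi(Z)\le1$ with $|\nabla\chi|\le C$, equal to $1$ on $\frac14$-good isometries and supported on $\frac12$-good ones. It is obtained by mollifying a Lipschitz function of $\|\mathcal G-1\|$. Define
$$\langle f\rangle=\frac{\mathbb E[\chi f\mid X]}{\mathbb E[\chi\mid X]} .$$
By (11), the denominator is at least $1-e^{-cM}$.

From now on $\theta=N^{-2}$ and $m\le3N^{2/3}$. Since $h\ge M^{-1/2}$ and $M$ is large, we have
$$e^{-cM}\le h^{m+1}.\tag{14}$$

**Lemma 7.** *For $f$ as in Lemma 6 and almost every $X$ with $\|X\|\le h$,*
$$|\langle f-\mathcal R_mf\rangle|\le(Ch)^{m+1}|\!|\!|f|\!|\!| .$$

*Proof.* Apply Lemma 2 with $b=b_w$, with $E$ the matrix unit $E_{st}$, and with $F=\chi\,\varphi(X)\,U_{st}f'$ for a smooth test function $\varphi$. Sum over $s,t$ and divide by $MN$.

By (4), the field $v$ annihilates $\varphi(X)$ and the letters $X_i,H_i$. Its action on the letters $W$ produces the two sums in (13). The term containing $v\chi$ is bounded by a constant, since all letters have norm at most one, and it vanishes on $\frac14$-good isometries. As $\varphi$ is arbitrary, (11) gives
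$$\langle f\rangle=\langle\Phi\rangle+O(e^{-cM}),$$
where $\Phi$ is the right side of (13) evaluated with the exact expressions (3).

It remains to truncate $\Phi$. Let $\beta$ be the maximum of $h$, the norms of the letters of $f$, and the norms of the matrices $[q]-\tau(q)$ used in $\Phi$. There are at most $Cm$ such matrices, and $|q|_K\le K^3$ for each of them. Since $m+1\le4N\le4Mh^2$, Proposition 3 gives
$$\langle\beta^{m+1}\rangle\le(Ch)^{m+1}.$$

Multiply every letter by a complex number $z$, and $\alpha$ by $z^2$. The resulting function $\Phi(z)$ is holomorphic and bounded by $Cm$ for $|z|\le c/\beta$. Its Taylor polynomial of order $m$, evaluated at $z=1$, is $\mathcal R_mf$. On the support of $\chi$ we claim that
$$|\Phi-\mathcal R_mf|\le Cm\,(2\beta/c)^{m+1}.$$
For $\beta\le c/2$ this is Cauchy's estimate for the remainder. For $\beta>c/2$, bound the Taylor coefficients by Cauchy's estimate and use $|\Phi|\le Cm$, which holds because $\|\mathcal G^{-1}\|\le2$.

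Take expectations, and use (14) and $|\!|\!|f|\!|\!|\ge(r^2/4)^m$. ∎

### Proof of Theorem 1

Let $p_\chi=p\,\mathbb E[\chi\mid X]$. This density has a smooth version, because $Z\mapsto X$ is a submersion on the support of $\chi$. It is positive on $\|X\|\le h$ by Lemma 4 and (11). The first identity of Lemma 2, applied to $F=\chi\varphi(X)$, gives the derivative in the direction $H$:
$$\partial_H\log p_\chi=-MN\Big(\Big\langle\sum_{j\ge1}\mathrm{tr}(\Xi_jH_j)\Big\rangle+O(e^{-cM})\Big).\tag{15}$$

Let $f_0$ be the expansion of $\sum_j\mathrm{tr}(\Xi_jH_j)$ up to degree $m$. Then $|\!|\!|f_0|\!|\!|\le C$. The truncation argument of Lemma 7 shows that substituting $f_0$ changes the bracket in (15) by at most $(Ch)^{m+1}$.

Starting from $f_0$, repeatedly apply $\mathcal R_m$ to all monomials containing a letter $W$, and leave the other monomials unchanged. The process stops, because each step raises the degree or the power of $\alpha$. By Lemma 6 the total norm never increases, and the norm of the part containing letters $W$ is at least halved at each step. The errors in Lemma 7 therefore form a geometric series.

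We end with a trace polynomial $\sum_{k=2}^mP_k(X;H)$ that is free of letters $W$, linear in $H$, and of norm at most $C$. It satisfies
$$\Big|\partial_H\log p_\chi(X)+MN\sum_{k=2}^mP_k(X;H)\Big|\le MN(Ch)^{m+1}.\tag{16}$$
By continuity, (16) holds for all $\|X\|\le h$. The recursion never lowers the degree, so the homogeneous part $P_k$ does not depend on $m\ge k$. Taking $m=k$ in Lemma 6 shows that its mass is at most $C^k$ whenever $|\theta|k^3\le27$.

Define
$$S_k(X)=\mathrm{Re}\int_0^1P_k(tX;X)\,dt,\qquad p_0=p_\chi(0).$$
This is a trace polynomial of the required form, because complex conjugation acts on traces and moments by reversing words. Integrating (16) along the segment from $0$ to $X$, and using (11) and (14), proves (1).

Up to degree two, for $j\ge1$,
$$\Xi_j=X_j-\sum_{i\ge1}X_i\big([x_ix_j]-\delta_{ij}\big)+\alpha\sum_{i\ge1}\tau(x_i^2x_j)+\cdots .$$
A monomial with only one letter $W$ is sent to higher degree by $\mathcal R$. Together with (12), this gives the stated $S_2$ and $S_3$.

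It remains to determine which moments occur. Give $W_w$ the *excess* $|w|-1$, and the other letters excess zero. If $q$ has degree $s$, then in (12):

- the constant term uses moments of order at most $s$;
- the letters have excess at most $s-1$, and their coefficients use moments of order at most $s+1$.

The coefficients of $b_w$ use moments of order at most $|w|+1$, and every nonconstant term of $g_{0j}$ begins with a letter $X_i$. It follows from (3) that a monomial of degree $d$ in $f_0$ has total excess at most $d-2$, and a coefficient involving moments of order at most $d$. The same observations show that each term of (13) preserves these two properties. This completes the proof. ∎

## 6 Global stability of the gaussian fixed point

By the GUE tuple we mean the law with density proportional to $\exp(-\frac12N^2\sum\mathrm{tr}\,Y_i^2)$. Using (5) and its gaussian counterpart, fix $R=R(n,K)$ so that
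$$\mathbb P(\|Y\|>R-1)\le e^{-N}$$
both for $Y=X/\sqrt\alpha$ and for the GUE tuple. Let $\mu_m$ be the Gibbs measure on $\|Y\|\le R$ with action (2). Write $\mu$ for the case $m=\lfloor3N^{2/3}\rfloor$.

**Corollary 8.** *There is $\alpha_0(n,K)>0$ such that the following holds for standard tuples, for $\alpha\le\alpha_0$ and $2\le m\le3N^{2/3}$.*

*(a) The action (2) has Hessian at least $N/2$ on $\|Y\|\le R$, and*
$$d_{TV}(Y,\mu_m)\le N^2(C\alpha)^{(m-1)/2}+e^{-N},\qquad d_{TV}(Y,\mu)\le Ce^{-N^{2/3}}.$$

*(b) Suppose that the moments of order at most $m$ of two standard $M\times M$ tuples differ by at most $\delta\le1$. Then their rescaled corners satisfy*
$$d_{TV}(Y,Y')\le CN^2\big(\delta+(C\alpha)^{(m-1)/2}\big)+2e^{-N}.$$

*Proof.* On the ball, a monomial with at most $k$ letters has second derivative in the direction $H$ bounded by $k^2R^k\sum\mathrm{tr}H_i^2$. The mass bounds then give the Hessian estimate for small $\alpha_0$. The distance estimates follow from (1) with $h=R\sqrt\alpha$.

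For (b), run the construction with $2K$ in place of $K$. The mass bounds use only the size of the moments and not their positivity. They therefore apply to $\tau+z(\tau'-\tau)$ for complex $|z|\le1/\delta$. By Schwarz's lemma, the two versions of $s_k$ differ by mass at most $\delta C^k$. Now apply (a). ∎

Thus a finite change of scale turns every standard orbit into a uniformly convex model, up to a stretched exponential error. Up to any prescribed power of $1/N$, that model depends only on the moments of order $O(\log N)$.

We now pass from orbits to matrix models. Let $\phi=(\phi_1,\dots,\phi_n)$ have density proportional to $e^{-M^2\mathcal S(\phi)}$ on $\|\phi\|\le1$. The radius is only a normalization. We assume that $\mathcal S$ is measurable, invariant under simultaneous unitary conjugation, and bounded by $B$ in absolute value. We renormalize the field by
$$A=\Sigma^{-1/2}(\phi-\mathrm{tr}\,\phi),\qquad\Sigma_{ij}=\mathrm{tr}\,\phi_i\phi_j-\mathrm{tr}\,\phi_i\,\mathrm{tr}\,\phi_j .$$

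**Theorem 9.** *There is $K=K(n,B)$ such that, for large $M$, the event $\|A\|\le K$ has probability at least $1-e^{-M^2}$. Condition on this event, and let $R\le\rho\le h_0/\sqrt\alpha$. Almost everywhere on $\|Y\|\le\rho$, the rescaled $N\times N$ corner of $A$ has density*
$$p_{\rm GUE}(Y)\,\exp\Big(O\big(N^2\rho^3\sqrt{N/M}+e^{-N}\big)\Big).$$
*All constants depend only on $n$ and $B$.*

*Proof.* Let $\mathcal V$ be the volume of the set of hermitian $M\times M$ matrices with $\mathrm{tr}\,\phi^2\le1$. The operator-norm unit ball has volume at least $c^{M^2}\mathcal V$. Indeed, one third of a GUE matrix lies in that ball with probability at least $\frac12$, and has density at most $C^{M^2}/\mathcal V$.

Suppose that $\Sigma$ has an eigenvalue below $\delta^2$. Then $\mathrm{tr}(\sum_ia_i\phi_i-a_0)^2\le C\delta^2$ for some unit vector $a$ and scalar $a_0$ in a fixed net of size $(C/\delta)^{n+1}$. After an orthogonal change of the $n$ matrices, each such set has volume at most $(C\delta)^{M^2}\mathcal V^n$. The probability is therefore at most
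$$(C/\delta)^{n+1}(Ce^{2B}\delta)^{M^2}.$$
This is at most $e^{-M^2}$ for small $\delta$ and large $M$. Take $K=2\sqrt n/\delta$.

The conditioned law is a mixture of standard orbits. For each orbit, apply (1) with $m=2$ and $h=\rho\sqrt\alpha$. Both the corner and the GUE tuple give the ball probability at least $1-e^{-N}$, which determines $p_0$ within the stated error. The estimate is preserved by averaging over orbits. ∎

In particular, as $N\to\infty$ and $N/M\to0$, the renormalized action divided by $N^2$ converges to the gaussian one, uniformly on every ball up to a null set. The original action need not be convex, and the model need not have a large-$M$ limit.

With a fixed norm cutoff, this applies to the double-well model of [4] in both of its phases. For the row-and-column transformation, its double-arc phase also lies in the gaussian basin. The inverse-gaussian fixed point of [4] belongs to a different flow, in which an eigenvalue is removed and the result is expressed through the original coupling.

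## 7 Scaling exponents

The exponents in (2) determine how small a corner must be to look gaussian. Let $\kappa_w$ be the free cumulants of $\tau$. They are defined by writing each moment as the sum, over noncrossing partitions, of the products of the cumulants of the blocks.

**Theorem 10.** *Fix $k\ge3$. Consider a sequence of standard tuples with $N\to\infty$ and $N/M\to0$. Suppose that $\kappa_w=0$ for $3\le|w|<k$, and that $\max_{|w|=k}|\kappa_w|$ is bounded away from zero. Then*
$$d_{TV}(Y,\mathrm{GUE})\to\begin{cases}0&\text{if }N/M^{1-2/k}\to0,\\ 1&\text{if }N/M^{1-2/k}\to\infty.\end{cases}$$

We use two known results.

- Replace a fixed tuple $A$ by $A\otimes1_q$, and let $q\to\infty$ with $N/(qM)\to a>0$. Then the moments of $Y$ converge in probability to those of the law $\tau_a$ with free cumulants $a^{|w|/2-1}\kappa_w$ [6, 7].
- Let $\mu$ be a Gibbs measure on a convex set, whose action has Hessian at least $\lambda$. Then $\mathrm{Var}_\mu f\le\lambda^{-1}\int|\nabla f|^2d\mu$. Moreover, the relative entropy of a probability measure $\nu$ with respect to $\mu$ is at most $(2\lambda)^{-1}\int|\nabla\log(d\nu/d\mu)|^2d\nu$ [18].

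*Proof.* By Corollary 8 we may replace the law of $Y$ by $\mu$. Let $\xi_{j,l}$ be the gradient of $s_l$ in $Y_j$, for the inner product $\mathrm{tr}$. Its norm on the ball is at most $C^l$. Let $\gamma=\tau_0$ be the free semicircular law. Let $\eta_{j,l}$ be the polynomial obtained from $\xi_{j,l}$ by putting $\theta=0$ and evaluating all traces with $\gamma$.

Integrate by parts under $\mu$, with a cutoff between the radii $R-1$ and $R$. For each fixed word $w$ this gives
$$\begin{aligned}
\mathbb E_\mu\Big[\sum_{w=w_1x_jw_2}\mathrm{tr}\,w_1\,\mathrm{tr}\,w_2-\mathrm{tr}(Y_jw)\Big]
={}&\sum_{l=3}^k\alpha^{l/2-1}\,\mathbb E_\mu\mathrm{tr}(\xi_{j,l}w)\\
&+O\big(\alpha^{(k-1)/2}+e^{-N^{2/3}}\big).
\end{aligned}\tag{17}$$

First fix one tuple of the sequence. Apply (17) to $A\otimes1_q$, which has the same moments, and let $q\to\infty$ with $N/(qM)\to a<\alpha_0$. By assumption, $\tau_a=\gamma+O(a^{k/2-1})$ on every word. The left side of (17) vanishes for $\gamma$. Comparing powers of $a$ as $a\to0$ gives
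$$\gamma(\eta_{j,l}w)=0\quad\text{for }3\le l<k\text{ and all }w.\tag{18}$$
On words of length less than $k$ we have $\tau_a=\gamma$. On words of length $k$ we have $\tau_a(w)-\gamma(w)=a^{k/2-1}\kappa_w$. The next power of $a$ therefore gives
$$\gamma(\eta_{j,k}w)=-\kappa_{x_jw}\quad\text{for }|w|=k-1.\tag{19}$$

By Wick's formula and (18), $\mathbb E_{\rm GUE}\,\mathrm{tr}\,\xi_{j,l}^2=O(N^{-2})$ for $3\le l<k$. Apply the entropy inequality with $\lambda=N/2$, taking for $\nu$ the GUE law conditioned on the ball. The relative entropy is at most
$$N^2\sum_j\mathbb E_\nu\,\mathrm{tr}\Big(\sum_{l=3}^m\alpha^{l/2-1}\xi_{j,l}\Big)^2\le C_k\big(\alpha+N^2\alpha^{k-2}\big).$$
Since $N^2\alpha^{k-2}=N^k/M^{k-2}$, Pinsker's inequality proves the first assertion.

For the second, suppose that the distance stays bounded away from $1$ along a subsequence. Each $\mathrm{tr}\,w$ has variance $O(N^{-2})$ under both $\mu$ and the GUE law. By Chebyshev's inequality, the two means must then differ by $O(1/N)$. Hence $\mathrm{tr}\,w=\gamma(w)+O(1/N)$ in $L^2(\mu)$.

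Insert this into (17), and use (18) and (19). We obtain
$$\alpha^{k/2-1}\max_{|w|=k}|\kappa_w|=O(1/N)+O(\alpha^{(k-1)/2}).$$
Since $\alpha\to0$, the quantity $N\alpha^{k/2-1}$ is bounded along the subsequence. This means $N=O(M^{1-2/k})$. ∎

## 8 Summary

We have constructed the effective action of the row-and-column renormalization group for standard tuples of hermitian matrices. It is valid on a small norm ball when $N/M$ is below a constant, and its series converges at every order in $1/N^2$ on a common domain. The main estimate bounds large fields conditionally on an arbitrary small corner. As a result, the gaussian point attracts every bounded unitary invariant model in the sense of Theorem 9. The exponents $1-k/2$ control both the corrections to the action and the thresholds of Theorem 10.

The results do not cover $N/M$ close to one, where the arcs of the corner can still be separated, or the orthogonal and symplectic classes. They also concern the corner rather than the original matrices. Single-arc and double-arc ensembles have different two-level correlators [19], although both flow to the gaussian point. Attraction under this flow therefore cannot, by itself, imply universality of the correlators of the original ensemble.
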